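# Queue or lounge when recall takes time: one, two or three logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sultana, Agarwal and Kavitha study an M/M/1 queue with a lounge facility (LF), where a customer may spend an exponential time before joining the queue. Their LF can keep the mean queue length bounded at every load, because a lounge customer reaches an idle server in zero time. We determine how much of this survives when the recall occurs at a fixed finite rate and the load $\rho$ tends to one. Under their customers' decision rule, the mean queue length is then at least of order $1/(1-\rho)$, however the lounge is designed.

We next optimize over all routing rules and all mean lounge times. Let $\Lambda=\ln\frac1{1-\rho}$. The smallest mean queue length is asymptotic to $\Lambda/\ln 2$ if the total delay is unconstrained. It is asymptotic to an explicit multiple of $\Lambda^2$ if the mean sojourn time may exceed that of M/M/1 by a fixed factor, and to $\frac{11}{16}\Lambda^3$ if it may do so by a fixed amount. With no recall at all, the first two answers are unchanged and $\frac{11}{16}$ becomes $\frac34$. Explicit threshold rules attain all these bounds.

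## I. Introduction

People who find a long queue often prefer to do part of their waiting elsewhere. Such choices belong to the study of strategic queueing, which goes back to Naor [1] and is surveyed in [2]. Waiting outside the queue is considered in [3] for a single customer, in [4] for customers who start in a lounge, and in [5] for a virtual queue of low priority.

Our starting point is the model of Sultana, Agarwal and Kavitha [6]. Each arrival either joins an M/M/1 queue or first makes one visit to a lounge. In their approximating system, where the visits are very long, the queue never exceeds a fixed level, while the total number of customers is exactly that of M/M/1. This rests on the assumption that a lounge customer is recalled *instantly* when the queue empties. We ask how far the conclusion can be extended when the recall takes time.

The resulting model is close to a retrial queue. Liang and Kulkarni [7] study the structure of optimal routing between a queue and an orbit, Kerner and Shmuel-Bittner [8] study the choice of retrial rates, and Kagrecha and Nair [9] use deferrals to reduce blocking. Our question differs from theirs: we seek the heavy-traffic trade-off between the physical queue and the total delay.

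The closest asymptotic result that we know is due to Spencer, Sudan and Xu [10, Theorem 1]. If a server of rate $1-r$ may discard jobs at rate $r$, the optimal online mean queue length is asymptotic to $\log_{1/(1-r)}\frac1{1-\lambda}$ as the arrival rate $\lambda\to1$. Our first logarithm has the same origin, namely a safety stock that keeps the server busy. However, our diverted customers come back, at a rate proportional to their number, and this produces up to two further logarithms.

For any fixed finite recall rate, and as $\rho\to1$, we show the following.

(i) The two-threshold rule of [6] leaves a mean queue of order at least $1/(1-\rho)$ (Theorem 1).

(ii) Over all routing rules and mean lounge times, the optimal mean queue has order $\Lambda$, $\Lambda^2$ or $\Lambda^3$, according as the extra delay is unconstrained, a fixed fraction of the M/M/1 delay, or a fixed amount. We find the leading constants, also for intermediate budgets (Theorem 2).

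(iii) Customers who use the cost estimates of [6], but ignore the lounge occupants, attain the unconstrained optimum in a suitably designed LF (Corollary 2).

(iv) Without recall, other lounge-time distributions, and even appointments, can lower the unconstrained optimum by at most 26% (Theorem 3).

Most of the proofs set the stationary drift of a test function to zero, a standard method (see, e.g., [11]).

## II. Queueing system with lounge facility

Service times are exponential with rate $1$, and arrivals are Poisson with rate $\rho$. Let $Q$ be the number of customers in the queue, including the one in service. Let $L$ be the number in the lounge, and put $N=Q+L$. Each lounge customer joins the queue after an independent exponential time of rate $\nu>0$. We assume:

**A.1** While $Q=0$ and $L\ge1$, one customer moves from the lounge to the queue at an additional rate $\gamma\in[0,\infty)$, which does not depend on $\rho$.

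**A.2** $\varepsilon:=1-\rho>0$.

Thus an idle server needs a mean time $1/\gamma$ to fetch a customer, and the call lapses if someone else reaches the server first. The model of [6] corresponds to $\gamma=\infty$, and $\gamma=0$ means no recall.

An arrival who sees $(q,l)$ enters the lounge with probability $p(q,l)$. A *design* is a pair $(\nu,p)$, where $p$ is arbitrary. In [6], $\nu$ is given. Our lower bounds hold for every $\nu$, while the matching designs choose it.

Expectations are stationary, and $E[W;\mathcal E]$ means $E[W1_{\mathcal E}]$. We write $\Lambda=\ln(1/\varepsilon)$. Asymptotic statements refer to $\varepsilon\to0$, and the inequalities in their proofs hold for all small $\varepsilon$.

## III. Decisions of bounded-rational customers

Waiting costs $\alpha$ per unit time in the queue and $\beta\in(0,\alpha)$ in the lounge. The customers of [6] choose the lounge if and only if
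$$\alpha Q>\beta/\nu+\alpha\,(Q+L-\varepsilon/\nu)^+. \tag{1}$$
By [6, Theorem 1], they do so when $Q>A$ and $L<B$, for integer thresholds $A=\lfloor\beta/(\alpha\nu)\rfloor$ and $B=\lceil\varepsilon/\nu-\beta/(\alpha\nu)\rceil$.

With instant recall this rule can keep the queue very short. For $q>A$, the cut equation reads
$$P(Q=q+1)=\nu E[L;Q=q]+\rho P(Q=q,L=B).$$
Multiplying by $q-A$ and summing gives $E(Q-A-1)^+\le\nu E[N^2]+E[N;N\ge B]$. When $\gamma=\infty$, $N$ has the M/M/1 law, so this bound vanishes as $\nu\to0$ with $\rho$ and $\beta/\nu$ fixed. Nothing similar holds under A.1.

**Theorem 1. [Response of customers]** Under rule (1), uniformly in $\nu,\alpha,\beta$,
$$E[Q]\ge\frac{1-o(1)}{2(1+\gamma)\varepsilon}.$$

*Proof.* Lemma 1 below gives $P(Q=0)=\varepsilon$ and $E[N]\ge\rho/\varepsilon$. Also, $L\le B^+$ in steady state. If $B\le1/(2\varepsilon)$, the claim follows from $Q=N-L$.

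Otherwise, $B\le\varepsilon/\nu+1$ gives $\nu\le3\varepsilon^2$ and $\rho+\nu B\le1+\nu$. The cut equations yield
$$P(Q=q+1)\le(1+\nu+\gamma1_{q=0})P(Q=q).$$
Hence $P(Q=q)\le\bar\pi:=(1+\gamma)e^{3\varepsilon}\varepsilon$ for $q\le1/\varepsilon$. Now sum $P(Q\ge q)\ge1-q\bar\pi$ over $1\le q\le1/\bar\pi$. ∎

## IV. Analysis

We collect three facts that hold for general designs. Let $\mathcal G$ be the generator of $(Q,L)$, and let $\mathcal G_0$ be the generator when $p\equiv0$. Then
$$\mathcal Gf=\mathcal G_0f+\rho\,p\,\nabla f,\qquad \nabla f(q,l):=f(q,l+1)-f(q+1,l).$$

### A. M/M/1 connection and stability

Let $X$ be exponential with mean $1$, and put $\Gamma=\lfloor X/\ln(1/\rho)\rfloor$. Then $\Gamma$ has the M/M/1 law $P(\Gamma=n)=\varepsilon\rho^n$, and
$$\rho X-\varepsilon\le\varepsilon\Gamma\le X,\qquad E(\Gamma-k)^+=\rho^{k+1}/\varepsilon\quad(k=0,1,\dots). \tag{2}$$
Part (ii) below is an instance of the stochastic decomposition of Fuhrmann and Cooper [12].

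**Lemma 1.** Every design has a unique stationary distribution, and $E[\mathcal Gf]=0$ for every $f$ of polynomial growth. The mean jump rate is at most $3$. Moreover:

(i) $L$ is stochastically smaller than a Poisson variable of mean $\rho/\nu$, and
$$\rho E[p;L=l]=\nu(l+1)P(L=l+1)+\gamma P(Q=0,L=l+1). \tag{3}$$

(ii) $P(Q=0)=\varepsilon$, and $N$ has the law of $I+\Gamma$, where $I$ is independent of $\Gamma$ and has the law of $L$ given $Q=0$. In particular,
$$\varepsilon\rho^nP(I\le n)\le P(N=n)\le\varepsilon. \tag{4}$$

*Proof.* The drift of $q+l$ is $-\varepsilon+1_{q=0}$. The drift of $l^2$ is at most $2l+1-\nu l(2l-1)$, which is bounded above and tends to $-\infty$. So for small $\delta>0$, the drift of $q+l+\delta l^2$ is at most $-\varepsilon/2$ outside a finite set. Since $(0,0)$ is accessible from every state, Foster's criterion gives a unique stationary distribution.

Equation (3) is the cut equation for $L$. It shows that the ratio of $P(L=l)$ to the Poisson probabilities is nonincreasing, which proves (i). It also shows that customers leave the lounge at mean rate at most $\rho$, which bounds the jump rate.

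The cut equation for $N$ gives
$$P(N=n)=\rho P(N=n-1)+P(Q=0,L=n).$$
Summing gives $P(Q=0)=\varepsilon$, and iterating gives the rest of (ii). By (i) and (ii) all moments of $N$ are finite, so $E[\mathcal Gf]=0$. ∎

Define the *excess* of a design by
$$m_0:=E[L;Q=0]=\varepsilon E[I].$$
By Little's law, the mean sojourn time is $(1+m_0/\rho)/\varepsilon$. Thus $m_0/\rho$ is the relative increase in total delay caused by the LF.

### B. The return rate must be small

The lounge cannot hold many more than $1/\nu$ customers. To keep the mean queue short, it must absorb even rare excursions of $N$.

**Lemma 2.** Uniformly over designs with $E[Q]\le\Lambda^4$,
$$\nu\le(1+o(1))\,\frac{\varepsilon}{m_0+\Lambda}.$$

*Proof.* Put $t=1/(\nu\Lambda)$ and $k=1/\nu+t$. Lemma 1(i) and the inequality $(y-t)^+\le y^2/(4t)$ give $E(L-k)^+\le\Lambda/4$. Hence $E(N-k)^+\le2\Lambda^4$.

Let $x=k-m_0/\varepsilon$. By Jensen's inequality in $I$, and by (2),
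$$E(N-k)^+\ge E(\Gamma-x)^+\ge\rho^{x^++2}/\varepsilon.$$
Therefore $\varepsilon x\ge(1-o(1))\Lambda$, which is the claim. ∎

### C. An exponential identity

Write $(l)_0=1$, $(l)_1=l$ and $(l)_2=l(l-1)$. For $\theta>0$, let
$$\psi(\theta)=\rho(e^{-\theta}-1)+e^\theta-1=2\cosh\theta-2+\varepsilon(1-e^{-\theta})\ge\theta^2.$$

**Lemma 3.** For $j\in\{1,2\}$ and $\theta>0$,
$$\begin{aligned}&(\psi(\theta)-j\nu)\,E[(L)_je^{-\theta N}]+j\rho e^{-\theta}E[p\,(L)_{j-1}e^{-\theta N}]\\&\qquad=E\big[\big((e^\theta-1)(L)_j+j\gamma(L-1)_{j-1}\big)e^{-\theta L};\,Q=0,\,L\ge1\big].\end{aligned} \tag{5}$$

*Proof.* Apply $E[\mathcal Gf]=0$ to $f=(l)_je^{-\theta(q+l)}$, using $(l+1)_j-(l)_j=j(l)_{j-1}$. The right side collects the missing service term and the recall term at $q=0$. ∎

## V. Lounge design problem

The design problem in [6] weighs the second moments of $Q$ and $L$. Under A.1 the total delay is no longer fixed, so we minimize the mean queue subject to a delay budget $m=m(\varepsilon)$:
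$$Q^*(m):=\inf\{E[Q]:\ (\nu,p)\text{ has excess }m_0\le m\}.$$
Put $\kappa=1$ if $\gamma=0$, and $\kappa=2$ if $\gamma>0$.

**Theorem 2. [Optimal LF]** Fix $\gamma\in[0,\infty)$ and let $\varepsilon\to0$.

(i) If $m\in(0,\infty]$ is bounded away from $0$, then
$$Q^*(m)\sim F(m):=\Lambda\,E\Big[\frac1{\ln(1+U_m)}\Big],\qquad U_m:=\frac{m+X}{m+\Lambda},\quad U_\infty:=1.$$

(ii) If $m=\varepsilon^{s+o(1)}$ for a fixed $s\in(0,1]$, then $Q^*(m)\sim\Phi(s)\Lambda^3$, where
$$\Phi(s)=\begin{cases}s-\dfrac{s^2}2,& s\le\frac12,\\[2mm]\dfrac s2+\dfrac18+\dfrac{(s-\frac12)^2}{2\kappa},& s\ge\frac12.\end{cases}$$

Taking $m=\infty$, $m=\rho x$ and $m=\rho x\varepsilon$, and using $1/u\le1/\ln(1+u)\le1/u+1$, gives the three main cases.

**Corollary 1.** For fixed $x>0$, the smallest mean queue length has the following asymptotics.

| Mean sojourn time | No recall ($\gamma=0$) | Slow recall ($0<\gamma<\infty$) |
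|---|---|---|
| unconstrained | $\Lambda/\ln2$ | $\Lambda/\ln2$ |
| at most $(1+x)/\varepsilon$ | $\Lambda^2\int_0^\infty\frac{e^{-y}}{x+y}\,dy$ | $\Lambda^2\int_0^\infty\frac{e^{-y}}{x+y}\,dy$ |
| at most $1/\varepsilon+x$ | $\frac34\Lambda^3$ | $\frac{11}{16}\Lambda^3$ |

Informally, the logarithms arise as follows. The server idles only a fraction $\varepsilon$ of the time, so the queue needs a safety stock of about $\Lambda/\ln(1+\nu L)$. For bounded $m$, Lemma 2 makes $\nu L$ typically $O(1/\Lambda)$, which gives the second logarithm. For small $m$, the system must visit small values of $N$, where the stock grows like $1/N$. Summing over these values gives the third.

The next two subsections prove Theorem 2. We fix a small $\zeta\in(0,1/10)$ and send it to $0$ after $\varepsilon$. Positive constants $c,C$ may depend on $\gamma,\zeta,s$ and the lower bound on $m$, but not on $\varepsilon$ or the design. The constant in $O(\zeta)$ does not depend on $\zeta$. In part (ii) we use
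$$v_0=\max\{\tfrac12,1-s\},\qquad J=\int_{v_0}^1(3v-2+s)\,dv,\qquad h_*=\frac{(s-\frac12)^+}{\sqrt\kappa},$$
so that $\Phi(s)=J+h_*^2/2$.

### A. Lower bounds at high load factors

Take a design with $m_0\le m$. We may assume $E[Q]\le\Lambda^4$, so Lemma 2 applies.

**Part (i).** Put $\delta=\Lambda^{-2}$, $z(l)=1/(1+\delta+\nu l)$ and $f=z(l)^q$. Note that $z(l+1)\ge(1-\nu)z(l)$ and $z(l-1)\ge z(l)$. For $q\ge1$, with $z=z(l)$,
$$\mathcal Gf\ge f\big[z^{-1}-1-(1+\nu l)(1-z)-\nu q\big]=f\big[(1-z)\delta-\nu q\big]\ge\frac{\delta^2}2f-\frac\nu\delta.$$
For $q=0$ we have $\mathcal Gf\ge-(1+\gamma+\nu l)$. Lemma 2 gives $\nu(1+m_0)\le C\varepsilon$, so taking expectations yields $E[f]\le C\varepsilon\Lambda^6$.

Let $g(r)=1/\ln(1+\delta+r)$. This function is convex, decreasing and at most $2\Lambda^2$. By Markov's inequality,
$$P\big(Q<(\Lambda-\sqrt\Lambda)\,g(\nu L)\big)\le C\Lambda^6e^{-\sqrt\Lambda}.$$
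Hence $E[Q]\ge(\Lambda-\sqrt\Lambda)E[g(\nu L)]-o(1)$. Next, by $L\le N$, Jensen's inequality in $I$, (2) and Lemma 2,
$$E[g(\nu L)]\ge E\big[g\big(\nu(m_0+X)/\varepsilon\big)\big]\ge E\big[g\big((1+o(1))U_{m_0}\big)\big].$$
On $\{X\le\Lambda\}$ we have $U_{m_0}\le U_m$, and $\delta=o(U_m)$ uniformly. The event $\{X>\Lambda\}$ contributes at most $\varepsilon\Lambda/\ln2$ to $F(m)$, while $F(m)\ge\Lambda/\ln2$ by Jensen's inequality. Thus $E[Q]\ge(1-o(1))F(m)$.

**Part (ii): intermediate values of $N$.** By Lemma 2, $\nu\le\hat\nu:=(1+\zeta)\varepsilon/\Lambda$. On the range $\mathcal R=[\varepsilon^{-v_0-\zeta},\varepsilon^{-1+\zeta}]$, define
$$b(n)=\frac{\ln(\varepsilon^{2+\zeta}n^3/m)}{(1+\zeta)^4\,\hat\nu n}.$$
There $b(n)>0$ and $b(n)=o(n)$. We show that $Q$ is rarely below $b(N)$.

Fix $k\in\mathcal R$, and put $M=\lceil(1+\zeta)^2k\rceil$, $t=(1+\zeta)\hat\nu M$ and $z=1/(1+t)$. Then $t\to0$ and $tM\to\infty$. With $n=q+l$, take
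$$f=(l)_2\,(M-n)^+z^q.$$
Clearly $\nabla f\ge0$, and $\mathcal Gf\ge0$ when $n\ge M$.

Let $n<M$ and $q\ge1$. Arrivals and services contribute at least $zt^2f$ to $\mathcal G_0f$, and returns contribute $-\nu z(lt+2)f$. Since $\nu l\le t/(1+\zeta)$ and $\nu=o(t^2)$, we get $\mathcal Gf\ge ct^2f$. At $q=0$, the missing service and the recall lower this bound by at most
$$(l)_2(Mt+1+t)+\gamma M\big((l)_2t+2l\big)\le C\,l\,M^2t.$$
Therefore $E[f]\le CmM^2/t\le Cmk/\hat\nu$.

Consider the event $\mathcal E_k=\{k\le N<(1+\zeta)k,\ N\in\mathcal R,\ Q<b(N)\}$. On it,
$$L\ge k/2,\qquad M-N\ge\zeta k,\qquad z^Q\ge e^{-tb(N)}\ge m\varepsilon^{-2-\zeta}N^{-3}.$$
So $f\ge cm\varepsilon^{-2-\zeta}$ on $\mathcal E_k$, and $P(\mathcal E_k)\le C\Lambda\varepsilon^{1+\zeta}k$. It follows that $E[b(N);\mathcal E_k]\le C\Lambda^3\varepsilon^\zeta$.

The range $\mathcal R$ is covered by at most $C\Lambda$ such blocks. Also $E[I]\le m/\varepsilon$, so (4) gives $P(N=n)\sim\varepsilon$ uniformly on $\mathcal R$. Substituting $n=\varepsilon^{-v}$, we obtain
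$$E[Q;N\in\mathcal R]\ge(1-o(1))\sum_{n\in\mathcal R}\varepsilon b(n)-o(1)\ge(J-O(\zeta))\Lambda^3. \tag{6}$$
This settles the case $s\le\frac12$.

**Part (ii): small values of $N$.** Let $s>\frac12$, fix $0<h<h_*$, and put
$$\theta=\sqrt{(1+\zeta)\kappa\hat\nu},\qquad n_*=\sqrt\kappa\,h\Lambda/\theta.$$
We claim that $E[L;N\le n_*]\to0$. Apply (5) with $j=\kappa$. We have $\psi(\theta)-\kappa\nu\ge\zeta\hat\nu$, and the term containing $p$ is nonnegative.

If $\gamma=0$, the right side of (5) is at most $C\theta m$. Hence $E[L;N\le n_*]\le\varepsilon^{s-1/2-h-o(1)}\to0$.

If $\gamma>0$, the right side is at most $Cm$. Hence $E[(L)_2;N\le n_*]\le\varepsilon^{s-1-\sqrt2h-o(1)}$. By (4), $P(N\le n_*)\le\varepsilon^{1/2-o(1)}$. The Cauchy–Schwarz inequality now gives
$$E[(L-1)^+;N\le n_*]^2\le\varepsilon^{s-1/2-\sqrt2h-o(1)}\to0,$$
and the claim follows again.

Since $E[I]=o(n_*/\Lambda)$, (4) gives $P(N=n)\sim\varepsilon$ uniformly for $n_*/\Lambda\le n\le n_*$. Thus
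$$E[Q;N\le n_*]\sim\frac{\varepsilon n_*^2}2=\frac{h^2\Lambda^3}{2(1+\zeta)^2}.$$
The interval $[0,n_*]$ is disjoint from $\mathcal R$. Adding (6), and letting $\zeta\to0$ and $h\to h_*$, completes the lower bounds.

### B. A matching design

We may assume $m\le\Lambda^2$, because $Q^*$ is nonincreasing and $F(m)\ge\Lambda/\ln2\sim F(\Lambda^2)$. In part (i), set $s=0$. Choose
$$K=\Big\lceil\frac{m+\Lambda}\varepsilon\Big\rceil,\qquad\nu=\frac{1-\zeta}K,$$
and write $\bar x=\min\{x,K\}$. Note that $\nu=\varepsilon^{1+o(1)}$ and $\nu\le\varepsilon$. We distinguish two cases.

- *Case 1* ($s<\frac12$). Put $n_0=l_0=\lceil(1-2\zeta)m/\varepsilon\rceil$.
- *Case 2* ($s\ge\frac12$). Put $h=h_*+\zeta$, $n_0=\lceil h\Lambda/\sqrt\nu\rceil$ and $l_0=\lceil\Lambda^{3/4}/\sqrt\nu\rceil$.

Let $l_1=(1+\zeta)l_0$. In both cases,
$$l_0\le n_0\le K,\qquad l_1\le K,\qquad \nu l_0^2\ge\Lambda^{3/2},\qquad m/\varepsilon\le\varepsilon^{-o(1)}l_0. \tag{7}$$
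Define
$$H(n)=\ln\frac{\varepsilon^{2-\zeta}n^3}m,\qquad a(n)=\frac{H(\bar n)}{\ln(1+(1-2\zeta)\nu\bar n)}\quad(n\ge n_0).$$

**The routing rule.** If $N\ge n_0$, an arrival enters the lounge exactly when $Q>a(N)$. If $N<n_0$, then in Case 1 it enters the lounge whenever $Q>0$, and in Case 2 it always joins the queue.

By (7), $c\Lambda\le H\le C\Lambda$ on $[l_0,K]$. On $[n_0,K]$, with $x=(1-2\zeta)\nu n\le1$,
$$\frac{na'(n)}{a(n)}=\frac3{H(n)}-\frac{x}{(1+x)\ln(1+x)}\in[-1,0].$$
So $a$ is nonincreasing, and its slope is at most $C\Lambda/(\nu n_0^2)=o(1)$ in absolute value. For the analysis only, extend it by $a(n)=(a(n_0)-(n_0-n)/\Lambda)^+$ for $n<n_0$.

Let $D=\bar N-\bar L$, so that $Q\le D+(N-K)^+$. We bound these two terms and then check the budget.

**Step 1: the queue stays near the threshold.** Put $k(n)=\min\{n-a(n),K\}$ in Case 1, and $k(n)=\min\{n-a(n),K,\Lambda(n-n_0)\}$ in Case 2. Each function in these minima satisfies
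$$\rho\,(k(n+1)-k(n))+k(n-1)-k(n)\le o(1)$$
uniformly in $n\ge1$, and therefore so does $k$.

Let $Y=k(N)-L$. When $Y>0$, we have $Q\ge1$, $p=1$ and $\nu L\le1-\zeta$. The drift of $Y$ is then at most $o(1)-\rho+1-\zeta\le-\zeta/2$. The jumps of $Y$ have size at most $3$ in Case 1 and $\Lambda+1$ in Case 2. Apply Lemma 1 to $(Y^+)^2$, using $((y+d)^+)^2\le(y^+)^2+2y^+d+d^2$. This gives $E[Y^+]\le C$ in Case 1 and $E[Y^+]\le C\Lambda^2$ in Case 2.

Now $D\le\bar N-k(N)^++Y^+$. The term $\bar N-k(N)^+$ is at most $a(N)$, except in Case 2 when $N\le(1+2/\Lambda)n_0$. There it is at most $N$, and by (4) these exceptional states contribute at most
$$(1+o(1))\,\varepsilon n_0^2/2=(h_*^2/2+O(\zeta))\Lambda^3.$$
In Case 1, the states with $N<n_0$ contribute at most $\varepsilon\Lambda a(n_0)^2\le\varepsilon^{1-2s-o(1)}=o(1)$.

For the remaining states, the monotonicity of $a$ and the memoryless property of $\Gamma$ give
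$$E[a(N);N\ge n_0]\le E[a(n_0+\Gamma)].$$

In part (i), $H=(1+\zeta+o(1))\Lambda$ on $[n_0,K]$, and $(n_0+\Gamma)/K\ge(1-3\zeta)U_m$ by (2). On $\{X\le\Lambda\}$ we have $U_m\le1$, so $a(n_0+\Gamma)\le(1+O(\zeta))\Lambda/\ln(1+U_m)$. The event $\{X>\Lambda\}$ contributes at most $C\varepsilon\Lambda$.

In part (ii), $\nu\sim(1-\zeta)\varepsilon/\Lambda$ and $n_0=\varepsilon^{-v_0+o(1)}$. Hence
$$E[a(n_0+\Gamma)]\le(1+O(\zeta))\,\Lambda\sum_{n_0\le n\le1/\varepsilon}\frac{H(n)}n+a(\lfloor1/\varepsilon\rfloor)=(J+O(\zeta))\Lambda^3.$$

Altogether,
$$E[D]\le\begin{cases}(1+O(\zeta))F(m)&\text{in part (i)},\\(\Phi(s)+O(\zeta))\Lambda^3&\text{in part (ii)}.\end{cases} \tag{8}$$

**Step 2: the server rarely idles beside a crowded lounge.** Let $Z=E[\rho^{-\bar I}]\in[1,\infty)$. We prove that
$$E[I\rho^{-\bar I};I\ge l_1]\le\varepsilon^{\zeta/2}\,(m/\varepsilon)\,Z. \tag{9}$$
Take $f=w(l)z(l)^q$, where
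$$t(l)=(1-\zeta)\nu\bar l,\qquad z(l)=\frac1{1+t(l)},\qquad w(l)=\rho^{-\bar l}\min\Big\{1,\frac{(l-l_0)^+}{\zeta l_0}\Big\}.$$
For $l<l_0$ we have $\mathcal Gf=0$. For $l\ge l_0$, (7) gives $\varepsilon=o(\nu\bar l)$ and $1/l_0\le\nu\bar l$.

If $l\ge l_0$ and $q>\zeta\bar l/5$, then $f\le\exp(C\varepsilon\bar l-c\nu\bar l^2)\le\exp(-c\Lambda^{3/2})$ at $(q,l)$ and at its neighbours. These states contribute at most $3\exp(-c\Lambda^{3/2})$ to $E[\mathcal Gf]$.

Now let $l\ge l_0$ and $q\le\zeta\bar l/5$, and write $t=t(l)$, $z=z(l)$. The function $w$ is nondecreasing, $z(l-1)\le(1+\nu)z$, and $(1+\nu)^{q+1}-1\le\zeta t/2$. Since $\nu l\ge t/(1-\zeta)$, for $q\ge1$ we get
$$\mathcal G_0f\le fz\big[t(t+\varepsilon)-\nu l\,(1-\zeta/2)\,t\big]\le fzt\,(\varepsilon-\zeta t/2)\le0.$$
For $q=0$ the recall term is nonpositive, so
$$\mathcal G_0f\le-f\big[\rho(1-z)+\nu l\,(1-z(l-1))\big]\le-c\,\nu l\,f.$$
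The last step uses the first summand when $l\le K$ and the second when $l>K$.

Suppose that $p=1$ at one of these states, and let $n=q+l$. In both cases this forces $n\ge n_0$ and $q>a(n)$. Since $n\le(1+\zeta)l$, we have $t\ge(1-2\zeta)\nu\bar n$, and so $z^q\le e^{-H(\bar n)}\le e^{-H(\bar l)}$. Consequently
$$\nabla f\le z^q\big[w(l+1)-w(l)+tw(l)\big]\le C\nu\bar l\rho^{-\bar l}z^q\le Cm\nu\varepsilon^{\zeta-2}d(l),$$
where $d(l)=\rho^{-\bar l}\,\bar l^{-2}1_{l\ge l_0}$. Thus $E[\mathcal Gf]=0$ gives
$$c\nu\varepsilon\,E[I\rho^{-\bar I};I\ge l_1]\le Cm\nu\varepsilon^{\zeta-2}E[p\,d(L)]+3e^{-c\Lambda^{3/2}}. \tag{10}$$

To bound $E[p\,d(L)]$, use (3) and $d(l)\le Cd(l+1)$ for $l<K$, and use $p\le1\le2\nu K$ for $l\ge K$. This gives
$$E[p\,d(L)]\le C\nu E[\bar Ld(L)]+CE[d(L);Q=0].$$
The last expectation is at most $\varepsilon Z/l_0^2\le\varepsilon^2Z$. For the other one, split at $\bar L=1/\varepsilon$ and use $1/\bar L\le1/\bar N+D/l_0^2$ on $\{L\ge l_0\}$:
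$$E[\bar Ld(L)]\le3E[1/\bar N;N\ge1]+3E[D]/l_0^2+\varepsilon E[\rho^{-\bar N}].$$
The first two terms are at most $\varepsilon^{1-o(1)}$, by (4), (7) and (8). Conditioning on $I$ gives
$$E[\rho^{-\bar N}]=E\big[\rho^{-\bar I}(1+\varepsilon(K-\bar I))\big]\le(1+\varepsilon K)Z.$$
Hence $E[p\,d(L)]\le\varepsilon^{2-o(1)}Z$, and (10) proves (9).

Dividing (9) by $l_1$ and using (7), we get $E[\rho^{-\bar I};I\ge l_1]\le Z/2$. So $Z\le2\rho^{-l_1}$. Moreover $\varepsilon l_1\le m+o(1)$, so $\rho^{K-l_1}\le2\varepsilon$. Substituting into (9) yields
$$E[I;I\ge l_1]=o(m/\varepsilon),\qquad E[I;I\ge K]\le4\varepsilon^{\zeta/2}m=o(1). \tag{11}$$
By (2),
$$E(N-K)^+=\rho^{K+1}Z/\varepsilon+E(I-K)^+\le5.$$
Thus $E[Q]\le E[D]+5$, and $E[Q]$ obeys the bounds in (8).

**Step 3: the budget is met.** In Case 1, (11) gives
$$m_0\le\varepsilon l_1+o(m)\le(1-\zeta)m+o(m)\le m.$$
In Case 2, by (11) it suffices to show that $E[L;Q=0,L\le l_1]=o(m)$.

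First apply (5) with $j=1$ and $\theta=\theta_0:=\sqrt\nu/\Lambda$. Its right side is at most $C\varepsilon$, so by (4),
$$E[p\,e^{-\theta_0N}]\le C\nu E[Ne^{-\theta_0N}]+C\varepsilon\le C\varepsilon\Lambda^2.$$

Next, for $j=1,2$, let $\theta_j>0$ solve $\psi(\theta_j)=j\nu$. Then $\theta_j\sim\sqrt{j\nu}$, because $\varepsilon=o(\sqrt\nu)$. We have $p=0$ when $N<n_0$, and $n^{j-1}e^{-(\theta_j-\theta_0)n}$ decreases for $n\ge n_0$. Hence
$$E[p\,(L)_{j-1}e^{-\theta_jN}]\le C\varepsilon\Lambda^2n_0^{j-1}e^{-(\theta_j-\theta_0)n_0}=\varepsilon^{(3-j)/2+h\sqrt j+o(1)}.$$
At $\theta=\theta_j$ the first term of (5) vanishes. Since $\theta_jl_1=o(\Lambda)$, we conclude that
$$E\big[\theta_j(L)_j+\gamma(L-1)_{j-1};\,Q=0,\,1\le L\le l_1\big]\le\varepsilon^{(3-j)/2+h\sqrt j-o(1)}.$$

If $\gamma=0$, the bound for $j=1$ gives
$$E[L;Q=0,L\le l_1]\le\varepsilon^{1/2+h-o(1)}=\varepsilon^{s+\zeta-o(1)}.$$
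If $\gamma>0$, write $L=1+(L-1)$ and add the bounds for $j=1,2$:
$$E[L;Q=0,L\le l_1]\le\varepsilon^{1+h-o(1)}+\varepsilon^{1/2+\sqrt2h-o(1)}\le\varepsilon^{s+\zeta-o(1)}.$$
In both cases this is $o(m)$, so the design is feasible. Letting $\zeta\to0$ in (8) proves Theorem 2. ∎

### C. Customers who ignore the lounge

The gap between Theorems 1 and 2 comes from the cap $B$. That cap reflects the term $L$ in (1), by which customers expect every lounge occupant to return ahead of them.

**Corollary 2.** Suppose that customers use (1) with $L$ replaced by $0$. Then $\nu$ and $\beta$ can be chosen so that $E[Q]\sim\Lambda/\ln2$, which is asymptotically optimal among all designs.

*Proof.* Take the construction above with $m=\Lambda^2$. Put $A=\lceil a(n_0)\rceil=(1+O(\zeta))\Lambda/\ln2$ and $\beta=\alpha\nu A$. The customers enter the lounge exactly when $\min\{Q,\varepsilon/\nu\}>A$. Since $\varepsilon/\nu\ge\Lambda^2>A$, this is the rule $Q>A$.

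Step 1 with the constant threshold $A$ gives $E[D]\le A+C$. Step 2 is unchanged, because $Q>A$ implies $Q>a(N)$ for $N\ge n_0$. So $E[Q]\le A+C$. Let $\zeta\to0$ slowly, and use the lower bound of Theorem 2(i). ∎

### D. Other lounge times

Finally, we show that the first logarithm is not caused by exponential lounge times. Take $\gamma=0$, and let each customer's return time be fixed on entry to the lounge, by any rule and with any distribution. The system may know these times and use them in later decisions.

Model service by a rate-one Poisson process of potential completions. We assume that the system is stationary with throughput $\rho$. We also assume that future arrivals and potential completions are independent of the past, including the return times already fixed.

**Theorem 3. [General lounge times]** Let $\theta_*\approx0.931$ be the positive root of $2\cosh\theta=2+\theta$. Every such system satisfies $E[Q]\ge(1-o(1))\Lambda/\theta_*$.

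*Proof.* Let $W_T$ be the number of potential completions in $(0,T]$ minus the number of new arrivals. Let $R_T$ be the number of customers in the lounge at time $0$ who return by time $T$, so that $E[R_T]\le T$.

At least $(W_T-Q(0)-R_T)^+$ potential completions are wasted, and the expected number wasted is $\varepsilon T$. Since $W_T$ is independent of $(Q(0),R_T)$, Jensen's inequality gives
$$\varepsilon T\ge E\big(W_T-E[Q]-T\big)^+.$$

Suppose that $E[Q]\le x\Lambda$ along a sequence $\varepsilon\to0$, where $0<x<1/\theta_*$. Put $u=2\sinh\theta_*>1$ and $T=x\Lambda/(u-1)$. Then $\varepsilon T\ge P(W_T\ge uT+1)$.

The variable $W_T$ stochastically dominates the difference of two independent Poisson variables of mean $T$. The Cramér rate of that difference at $u$ is
$$\sup_\theta\,(\theta u-2\cosh\theta+2)=\theta_*(u-1).$$
Cramér's theorem therefore gives $\varepsilon T\ge\varepsilon^{\theta_*x+o(1)}$, a contradiction. ∎

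Since $\ln2/\theta_*>0.74$, such schemes can lower the leading term $\Lambda/\ln2$ by at most 26%. We do not claim that the constant $1/\theta_*$ is attained.

## VI. Conclusions

The bounded queue in [6] depends on the recall being instantaneous. At any fixed finite recall rate, the original decision rule leaves a mean queue of order at least $1/(1-\rho)$. The best design leaves one of order $\Lambda$, $\Lambda^2$ or $\Lambda^3$ in the three cases of Corollary 1. To leading order, a slow recall is no better than none unless the permitted extra delay is polynomially smaller than $(1-\rho)^{-1/2}$. Even for a fixed amount of extra delay, it saves only one twelfth of the queue.

These results concern recall when the queue is empty, as in [6]. A system that calls customers earlier has an additional control, and its optimal trade-off is not treated here. It also remains to find the sharp trade-off for the second moments used in [6].

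## References

[1] P. Naor, "The regulation of queue size by levying tolls," *Econometrica*, vol. 37, 1969.

[2] R. Hassin and M. Haviv, *To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems*. Kluwer, 2003.

[3] A. Mandelbaum and U. Yechiali, "Optimal entering rules for a customer with wait option at an M/G/1 queue," *Management Science*, vol. 29, 1983.

[4] S. Juneja and D. Manjunath, "To lounge or to queue up," *ACM SIGMETRICS Performance Evaluation Review*, vol. 44, 2016.

[5] R. Engel and R. Hassin, "Customer equilibrium in a single-server system with virtual and system queues," *Queueing Systems*, vol. 87, 2017.

[6] R. Sultana, K. Agarwal and V. Kavitha, "Queue or lounge: strategic design for strategic customers," arXiv:2504.19889, 2025.

[7] H.-M. Liang and V. G. Kulkarni, "Optimal routing control in retrial queues," in *Applied Probability and Stochastic Processes*. Kluwer, 1999.

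[8] Y. Kerner and O. Shmuel-Bittner, "Strategic behavior and optimization in a hybrid M/M/1 queue with retrials," *Queueing Systems*, vol. 96, 2020.

[9] A. Kagrecha and J. Nair, "Please come back later: Benefiting from deferrals in service systems," arXiv:1910.12894, 2019.

[10] J. Spencer, M. Sudan and K. Xu, "Queuing with future information," *Annals of Applied Probability*, vol. 24, 2014.

[11] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, 2012.

[12] S. W. Fuhrmann and R. B. Cooper, "Stochastic decompositions in the M/G/1 queue with generalized vacations," *Operations Research*, vol. 33, 1985.
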